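\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{A}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\sw}{\mathsf w}
\newcommand{\de}{\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}
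\DeclareMathOperator{\Pf}{Pf}

\title{Mean-field limit from mixtures of experts to fully connected quantum neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the infinite-width limit of gradient-flow training for a class of entangled, fully connected quantum neural networks. The network consists of $N$ quantum experts that interact through dense matchgate layers. All parameters are trained, including the order $N^2$ weights of each dense layer. We prove that training converges, at the optimal rate $N^{-1/2}$, to a deterministic gradient flow on a free product of operator algebras, and that the parameters of the experts satisfy propagation of chaos. When the dense layers are not trained, the limit reduces to a continuity equation driven by an explicit nonlinear functional of the law of the parameters. This functional approximates the network simultaneously for all parameters of the experts up to depth of order $\log N$, and this order is sharp.
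\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Much of the theory of neural networks rests on infinite-width limits, which replace the training of many parameters by a single deterministic equation. Such limits are especially valuable in quantum machine learning, where wide networks cannot in general be studied by direct simulation. A quantum neural network is a parametric circuit, and its model function $F(\Xi,x)$ is the expectation value of an observable in the state prepared with parameters $\Xi$ and input $x$. Given examples $(x_j,y_j)$, $j=1,\dots,n$, it is trained by the gradient flow of
\begin{equation}\label{loss}
\cL(\Xi)=\frac12\sum_{j=1}^n\bigl(F(\Xi,x_j)-y_j\bigr)^2 .
\end{equation}

Refs.~\cite{GD,MGPD} prove that wide quantum neural networks converge to Gaussian processes. They require each light cone to contain a vanishing fraction of the qubits, and training is lazy: the displacement of each parameter tends to zero. Melchor Hernandez, Pastorello and De Palma \cite{MPD} asked whether quantum neural networks also have a \emph{mean-field limit}, in which the parameters move by an amount of order one. They proved such a limit for a \emph{mixture of experts}, the classical average of $N$ separate circuits. Ref.~\cite{M26} studies its fluctuations. In a mixture the experts are never entangled with each other, and the output is linear in the empirical measure of their parameters. The classical theory of propagation of chaos \cite{Sz} therefore applies.

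In this paper we answer the question of \cite{MPD} for networks in which every expert interacts quantum mechanically with every other one. As in a multilayer perceptron, dense linear layers alternate with local nonlinear ones. The dense layers are matchgate (free-fermion) circuits \cite{JM} with weight matrices in $SO(N)$. The local layers are arbitrary parity-preserving circuits acting on each expert. Matchgate layers are a common building block of quantum neural networks \cite{Ke}, but once they are interleaved with such local layers the circuit is no longer a free-fermion circuit.

Three difficulties arise. After one dense layer, the light cone of an expert contains all the experts. The output is no longer a function of an empirical measure. Finally, the gradient with respect to a weight matrix can have rank proportional to $N$ (Example~\ref{example}). In a classical multilayer perceptron this rank is at most $n$, a fact on which the classical feature-learning limit \cite{YH} relies.

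\subsection{Our results}
Write $\Xi=(\Theta,W)$, where $\Theta=(\theta^1,\dots,\theta^N)$ collects the angles $\theta^i\in\T^d$ of the experts and $W=(W_1,\dots,W_L)$ the weight matrices. Let $\mu_\Theta=\frac1N\sum_i\delta_{\theta^i}$. The following statement summarizes Theorems~\ref{thm:quantum}, \ref{thm:uniform} and~\ref{thm:sharp} and Corollary~\ref{cor:pde}.

\begin{thm}\label{thm:informal}
Consider the network \eqref{network}, with $N$ experts of $m$ qubits and $L$ dense layers, each of which acts on a fixed number of qubits per expert. Initialize the angles independently with law $\mu_0$, and the weight matrices independently with the Haar law.
\begin{itemize}
\item[(I)] Let all the parameters be trained by gradient flow. There is an explicit function $F^\circ$ on the free product $L^\infty(\mu_0)*L(\mathbb F_L)$ such that the gradient flow $\xi_t=(\vartheta_t,w_t)$ of its quadratic loss satisfies
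\[
\E\sup_{t\le T}\bigl|F(\Xi_t,x)-F^\circ(\xi_t,x)\bigr|^2
+\E\sup_{t\le T}\bigl\|\theta^i_t-\vartheta_t(\theta^i_0)\bigr\|_1^2\le\frac KN
\]
for all $T$, $x$ and $i$. The constant $K$ is independent of $N$ and $m$.
\item[(II)] Let the weight matrices stay at their initial values. There is an explicit polynomial functional $\cF(\mu,x)$ such that, for each $x$, with probability at least $1-e^{-N}$,
\[
\sup_\Theta\bigl|F(\Theta,W,x)-\cF(\mu_\Theta,x)\bigr|\le C^L\sqrt{\frac{d\log(2d)}{N}} .
\]
In the limit, the law of the trained angles follows the Wasserstein gradient flow of the quadratic loss of $\cF$.
\item[(III)] For $L\ge4\log(3N)$ there are networks for which the supremum in (II) is at least $1/4$.
\end{itemize}
\end{thm}

The rate in (I) is optimal, as the central limit theorem for a mixture at $t=0$ shows. The limit of the trained weights is an operator, and no longer a probability measure. To our knowledge, (I) is the first non-lazy infinite-width limit for the training of a fully connected quantum neural network. The constants are explicit, so the depth may grow with the width; Refs.~\cite{MPD,M26} ask for such joint limits. At fixed $T$, our bound in (I) allows $L$ of order $\log\log N$. Parts (II) and (III) identify $\log N$ as the exact order for the uniform approximation.

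The proof uses little about the quantum circuit. Parity forces the output to be a sum over graphs with even degrees, and a commutator estimate bounds its gradient in operator norm, uniformly in $N$ and in the parameters. We then show that the large-$N$ simplification of graph sums commutes with the gradient flow, although training destroys the Haar law of the weights.

Several ingredients come from earlier work. The dominance of cactus graphs for Haar matrices belongs to traffic probability \cite{CDM,Au}. The rule that merges vertices joined by three disjoint paths appears in \cite{AM}, and in physics it goes back to \cite{MV}. Refs.~\cite{GJKP,FMWW} treat vector dynamics driven by a \emph{fixed} orthogonally invariant matrix, whereas here the matrices themselves evolve. Free limits of matrix dynamics with unitarily invariant potentials are studied in \cite{BS}. Our rate is obtained by the polynomial method of \cite{CGTV,CGV}. On the quantum side, Ref.~\cite{FGGZ} computes the infinite-size limit of a different fully connected circuit, with finitely many angles shared by all the qubits.

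Section~\ref{sec:prelim} fixes the notation and states the known results that we use. Section~\ref{sec:general} proves the mean-field limit for a general class of model functions. Section~\ref{sec:quantum} applies it to quantum networks, and Section~\ref{sec:frozen} treats untrained dense layers. Section~\ref{sec:concl} lists open problems.

\section{Preliminaries and notation}\label{sec:prelim}

The letters $C,c$ denote positive universal constants that may change from line to line.

\subsection{Training data and parameters}
The training set is $\{(x_j,y_j)\}_{j=1}^n\subset\mathcal X\times\R$, and $A\coloneqq\max_j|y_j|$. The torus $\T^d$ has period $2\pi$ and carries the $\ell^1$ distance $\|\cdot\|_1$. The parameter space is
\[
G_N\coloneqq(\T^d)^N\times SO(N)^L .
\]
Its \emph{coordinates} are the functions $\cos\theta^i_r$, $\sin\theta^i_r$ and $(W_\ell)_{ij}$. A tangent vector is a tuple $\eta=(\zeta,Y_1,\dots,Y_L)$, with $\zeta\in\R^{Nd}$ and $Y_\ell$ real and antisymmetric. We set
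\[
\partial_\eta f(\Xi)\coloneqq\frac{\de}{\de s}\Big|_{s=0}f\bigl(\Theta+s\zeta,e^{sY_1}W_1,\dots,e^{sY_L}W_L\bigr)
=\zeta\cdot\nabla_\Theta f+\sum_\ell\tr\bigl(Y_\ell^T\nabla_\ell f\bigr),
\]
which defines the gradient $\nabla f=(\nabla_\Theta f,\nabla_1f,\dots,\nabla_Lf)$ as a tangent vector. Let $\|\eta\|_\infty$ be the largest of the numbers $|\zeta^i_r|$ and of the operator norms $\|Y_\ell\|$.

At initialization, the $\theta^i_0$ have an arbitrary common law $\mu_0$, the matrices $W_{\ell,0}$ are Haar distributed, and all of them are independent.

\subsection{Graph polynomials}
\begin{defn}
A \emph{diagram} $H$ is a finite connected multigraph, with loops allowed, in which every vertex has even degree. Each edge $e$ is oriented and has a label $\ell(e)\in\{1,\dots,L\}$. Each vertex $\nu$ carries finitely many \emph{marks}, each of which is one of the functions $\cos\theta_r$, $\sin\theta_r$, and $g_\nu$ denotes their product. The \emph{size} of $H$ is its number of edges and marks.
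\end{defn}

For a map $\phi$ from the vertices to $\{1,\dots,N\}$ and a root vertex $o$, let
\[
H(\phi)\coloneqq\prod_\nu g_\nu(\theta^{\phi(\nu)})\prod_{e=(\nu,\nu')}(W_{\ell(e)})_{\phi(\nu)\phi(\nu')},\qquad
t_H\coloneqq\frac1N\sum_\phi H(\phi),\qquad t_{H,o}\coloneqq\sum_{\phi(o)=1}H(\phi).
\]
The diagram of size zero gives the constant $1$. A \emph{graph polynomial} is a formal real polynomial in the symbols $t_H$, $t_{H,o}$, with coefficients independent of $N$. It defines a function on every $G_N$. Its \emph{degree} is the largest total size of a monomial. It is \emph{unrooted} if it contains only symbols $t_H$.

Call two vertices \emph{equivalent} if they cannot be separated by deleting at most two edges. By Menger's theorem, distinct vertices are equivalent exactly when three edge-disjoint paths join them. The \emph{collapse} $H^\circ$ is obtained by merging each equivalence class into one vertex, keeping all edges and marks. Merging two equivalent vertices does not change the cuts with at most two edges. Hence it does not change the collapse, and $H^\circ$ has no distinct equivalent vertices. A diagram has no bridges, because its degrees are even. It follows that $H^\circ$ is a \emph{cactus}: each edge lies on exactly one cycle. Conversely, a cactus has no distinct equivalent vertices.

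\subsection{The free product}\label{sub:free}
We refer to \cite{VDN} for free products. Let $\cB\coloneqq L^\infty(\T^d,\mu_0;\R)$, and let $\sw_1,\dots,\sw_L$ generate the free group $\mathbb F_L$. Consider the free product $L^\infty(\mu_0)*L(\mathbb F_L)$, with its faithful trace $\tau$. Let $\cM$ be its norm-closed real subalgebra generated by $\cB$ and $\mathbb F_L$. A dense subspace of $\cM$ is spanned by $\cB$ and by the \emph{reduced words}
\begin{equation}\label{reduced}
g_0h_1g_1\cdots h_sg_s,\qquad s\ge1,\quad h_j\in\mathbb F_L\setminus\{1\},\quad g_j\in\cB,\quad\tau(g_1)=\dots=\tau(g_{s-1})=0 .
\end{equation}
The conditional expectation $\Pi:\cM\to\cB$ is the identity on $\cB$ and vanishes on reduced words. It is a contractive $\cB$-bimodule map with $\Pi(a^*)=\Pi(a)$, and $\tau(a)=\int\Pi(a)\,\de\mu_0$.

A \emph{configuration} is a pair $\xi=(\vartheta,w)$, with $\vartheta\in\cB^d$ and $w_1,\dots,w_L\in\cM$ unitary. The value of a rooted cactus at $\xi$ is defined recursively by
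\begin{equation}\label{val}
\val(H,o)\coloneqq g_o(\vartheta)\prod_{\text{cycles through }o}\Pi\bigl(a_1b_1a_2\cdots b_{s-1}a_s\bigr)\in\cB .
\end{equation}
Here we walk around a cycle of length $s$ starting from $o$. If its $j$-th edge has label $\ell$, then $a_j=w_\ell$ when we follow its orientation and $a_j=w_\ell^*$ otherwise. The factor $b_j$ is the value of the rooted cactus that hangs from the vertex reached after $j$ steps. The direction of the walk is irrelevant because $\Pi(a^*)=\Pi(a)$. The number $\val(H)\coloneqq\tau(\val(H,o))$ is independent of $o$ by cyclicity of $\tau$. Both facts remain true if the edges carry arbitrary elements of $\cM$ and the vertices arbitrary elements of $\cB$.

If we replace $\cM$ by the real $N\times N$ matrices and $\Pi$ by the diagonal part, then \eqref{val} gives a diagonal matrix with first entry $t_{H,o}$ and normalized trace $t_H$.

\begin{defn}
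For a graph polynomial $f$, let $f^\circ(\xi)\in\cB$ be obtained by substituting $\val(H^\circ)$ for $t_H$ and $\val(H^\circ,o)$ for $t_{H,o}$.
\end{defn}

If $f$ is unrooted, $f^\circ$ is real valued. Its gradient consists of $\nabla_\vartheta f^\circ\in\cB^d$ and skew-adjoint elements $\nabla_\ell f^\circ\in\cM$ such that
\[
\frac{\de}{\de s}\Big|_{s=0}f^\circ\bigl(\vartheta+s\zeta,(e^{sY_\ell}w_\ell)_\ell\bigr)=\tau(\zeta\cdot\nabla_\vartheta f^\circ)+\sum_\ell\tau(Y_\ell^*\nabla_\ell f^\circ)
\]
for all $\zeta\in\cB^d$ and skew-adjoint $Y_\ell\in\cM$. The gradient of the value of a cactus is a sum over its marks and edges. For a mark $g$, write the value as $\tau(g(\vartheta)b)$ with $b\in\cB$. For an edge with label $\ell$, write it as $\tau(w_\ell b)$, where $b$ is the product along the rest of its cycle, hanging parts included. The respective contributions are
\begin{equation}\label{freegrad}
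b\,\nabla g(\vartheta)\qquad\text{and}\qquad\tfrac12\bigl(b^*w_\ell^*-w_\ell b\bigr).
\end{equation}

\subsection{Polynomial inequalities and Haar matrices}
We use the following known facts.

\smallskip
\noindent\textbf{(F1)} \emph{Bernstein and Markov inequalities} \cite{Bo,BE}. A finite linear combination $g$ of the functions $e^{i\omega s}$, with $\omega$ real and $|\omega|\le\Omega$, satisfies $\sup_\R|g'|\le\Omega\sup_\R|g|$. Hence every polynomial $f$ of degree at most $k$ in the coordinates satisfies
\begin{equation}\label{bernstein}
|\partial_\eta f|\le k\,\|\eta\|_\infty\sup_{G_N}|f| .
\end{equation}
A polynomial $p$ of degree at most $D$ on an interval $I$ satisfies $\sup_I|p'|\le2D^2|I|^{-1}\sup_I|p|$.

\smallskip
\noindent\textbf{(F2)} \emph{Weingarten formula} \cite{CS}, \cite[Theorems 2.1 and 3.1]{CM}. For a Haar matrix $W\in O(N)$, odd moments vanish and
\[
\E\prod_{a=1}^{2s}W_{i_aj_a}=\sum_{\pi,\sigma}\mathrm{Wg}_N(\pi,\sigma).
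\]
The sum is over pairings of $\{1,\dots,2s\}$ such that $i$ is constant on the pairs of $\pi$ and $j$ on those of $\sigma$. For $N\ge s$, $\mathrm{Wg}_N(\pi,\sigma)$ is a fixed linear combination of the functions $\prod_{(a,b)\in\mathsf Y}(N+2b-a-1)^{-1}$, where $\mathsf Y$ is a Young diagram with $s$ boxes. It is $O(N^{-2s+l})$, where $l$ is the number of connected components of $\pi\cup\sigma$. Moments of order less than $N$ are the same on $SO(N)$, since the sign of an unused row can be changed.

\smallskip
\noindent\textbf{(F3)} \emph{Asymptotic freeness} \cite{CS}. Let $D_1,\dots,D_s$ be uniformly bounded diagonal matrices whose joint normalized moments converge, with $\frac1N\tr D_j\to0$. Let $h_1,\dots,h_s$ be nontrivial elements of $\mathbb F_L$, evaluated at independent Haar matrices. Then $\E\frac1N\tr(D_1h_1\cdots D_sh_s)\to0$.

\smallskip
\noindent\textbf{(F4)} \emph{Concentration} \cite[Chapter 5]{Me}. Let $N\ge3$, and let $f$ be a function on $SO(N)^L$ whose gradient has Euclidean norm at most $K$. Under the Haar law, $\mathbb P(|f-\E f|>s)\le2e^{-cNs^2/K^2}$.

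\section{Mean field limit for general graph polynomials}\label{sec:general}

Fix a relative learning rate $\lambda\in[0,1]$ for the weights. We study the gradient flow of \eqref{loss} in the time scale of \cite{MPD}:
\begin{equation}\label{flow}
\frac{\de\Theta_t}{\de t}=-N\nabla_\Theta\cL(\Xi_t),\qquad
\frac{\de W_{\ell,t}}{\de t}=-\lambda N\,\nabla_\ell\cL(\Xi_t)\,W_{\ell,t}.
\end{equation}

\begin{ass}\label{A1}
There are $\Delta\in\mathbb N$ and $\alpha>0$ such that, for each $x\in\mathcal X$, $F(\cdot,x)$ is an unrooted graph polynomial of degree at most $\Delta$, and for every $N$
\[
|F(\cdot,x)|\le1,\qquad\|N\nabla F(\cdot,x)\|_\infty\le\alpha\qquad\text{on }G_N .
\]
\end{ass}

Since $G_N$ is compact, \eqref{flow} has a unique solution for all $t\in\R$. Its velocity has $\|\cdot\|_\infty$ norm at most
\[
v\coloneqq n(A+1)\alpha .
\]
Write $F_j\coloneqq F(\cdot,x_j)$. The limit equation is the gradient flow of $\frac12\sum_j(F_j^\circ-y_j)^2$:
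\begin{equation}\label{limit}
\frac{\de\vartheta_t}{\de t}=\sum_{j=1}^n\bigl(y_j-F_j^\circ(\xi_t)\bigr)\nabla_\vartheta F_j^\circ(\xi_t),\qquad
\frac{\de w_{\ell,t}}{\de t}=\lambda\sum_{j=1}^n\bigl(y_j-F_j^\circ(\xi_t)\bigr)\nabla_\ell F_j^\circ(\xi_t)\,w_{\ell,t},
\end{equation}
with $\vartheta_0(\theta)=\theta\in[0,2\pi)^d$ and $w_{\ell,0}=\sw_\ell$.

Along \eqref{flow} we have $\frac{\de}{\de t}f(\Xi_t)=(\cV f)(\Xi_t)$, where
\[
\cV f\coloneqq\sum_{j=1}^n(y_j-F_j)\,\Gamma(f,F_j),\qquad
\Gamma(f,g)\coloneqq N\Bigl(\nabla_\Theta f\cdot\nabla_\Theta g+\lambda\sum_\ell\tr\bigl((\nabla_\ell f)^T\nabla_\ell g\bigr)\Bigr).
\]
We first show that the collapse commutes with this operation.

\begin{lem}\label{lem:glue}
Let $f$ and $g$ be graph polynomials, with $g$ unrooted. Then $\Gamma(f,g)$ is given by a graph polynomial of degree at most $\deg f+\deg g$. Moreover, $\Gamma(f,g)^\circ$ is the derivative of $f^\circ$ in the direction $(\nabla_\vartheta g^\circ,\lambda\nabla_1g^\circ,\dots,\lambda\nabla_Lg^\circ)$.
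\end{lem}

\begin{proof}
By the Leibniz rule we may assume that $f$ is $t_H$ or $t_{H,o}$ and that $g=t_K$. Summing over an orthonormal basis of the antisymmetric matrices gives
\[
\sum_Y(YW)_{ii'}(YW)_{jj'}=\tfrac12\bigl(\delta_{ij}\delta_{i'j'}-W_{ij'}W_{ji'}\bigr).
\]
Hence $\Gamma(f,g)$ is the sum of the following glued diagrams, which are rooted if $f$ is.
\begin{itemize}
\item[(a)] For each mark of $H$ and each mark of $K$ in the same variable $\theta_r$, differentiate both marks and merge their vertices. The coefficient is the sign produced by the derivatives.
\item[(b)] For each edge $(\nu,\nu')$ of $H$ and each edge $(\omega,\omega')$ of $K$ with the same label, delete both edges and merge $\nu$ with $\omega$ and $\nu'$ with $\omega'$. The coefficient is $\lambda/2$.
\item[(c)] For each pair of edges as in (b), replace them by $(\nu,\omega')$ and $(\omega,\nu')$. The coefficient is $-\lambda/2$.
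\end{itemize}
The factor $N$ in $\Gamma$ cancels the normalization of $t_K$. The glued graphs have even degrees, and they are connected because $H$ and $K$ have no bridges. This proves the first claim.

Vertices that are equivalent in $H$ remain equivalent in each glued diagram. Indeed, $\omega$ and $\omega'$ are still connected in $K$ after the removal of $(\omega,\omega')$. The missing edge $(\nu,\nu')$ can thus be replaced by a path that uses no edge of $H$. The same holds with $H$ and $K$ exchanged. Therefore gluing $H^\circ$ to $K^\circ$ produces the same list of collapses as gluing $H$ to $K$, and we may assume that $H$ and $K$ are cacti.

In this case the glued diagrams are cacti. Let $f=t_H$, and differentiate its value in the direction given by \eqref{freegrad}. A pair of marks contributes the value of (a). For a pair of edges, write the values of $H$ and $K$ as $\tau(w_\ell a)$ and $\tau(w_\ell b)$. The contribution is
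\[
\frac\lambda2\,\tau\bigl((b^*w_\ell^*-w_\ell b)\,w_\ell a\bigr)=\frac\lambda2\,\tau(b^*a)-\frac\lambda2\,\tau(w_\ell b\,w_\ell a),
\]
and these two terms are the values of (b) and (c). For $f=t_{H,o}$, apply the same computation after inserting an arbitrary fixed element of $\cB$ at the root.
\end{proof}

Next we identify the limit at initialization. The first two steps of the proof are the usual power counting of traffic probability \cite{CDM,Au,AM}.

\begin{lem}\label{lem:init}
For every graph polynomial $f$ and every $\vartheta\in\cB^d$, as $N\to\infty$,
\[
f\bigl((\vartheta(\theta^i_0))_i,W_0\bigr)-f^\circ(\vartheta,\sw)(\theta^1_0)\longrightarrow0\qquad\text{in probability}.
\]
\end{lem}

\begin{proof}
It suffices to prove convergence in $L^2$ for $f=t_{H,o}$. Indeed, $t_H$ is the average over $i$ of the sums with $\phi(o)=i$, so exchangeability and the law of large numbers then give the claim for $t_H$. Sums and products preserve it.

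\emph{Step 1.} Let $K$ be a rooted diagram with $p$ vertices and $e$ edges that is not a cactus. We claim that the sum of $K(\phi)$ over injective $\phi$ with $\phi(o)=1$ has expectation $O(1/N)$. Apply (F2) to each label. Since $\phi$ is injective, edges paired by $\pi$ share their tail, and edges paired by $\sigma$ share their head. The components of $\pi\cup\sigma$, over all labels, thus partition the edges into $l$ nonempty subgraphs with even degrees. These are linearly independent in the cycle space of $K$ modulo $2$, which has dimension $e-p+1$. If they formed a basis, every cycle would be a union of some of them, hence equal to one of them, and $K$ would be a cactus. So $l\le e-p$, and the expectation is $O(N^{p-1}N^{-e+l})=O(1/N)$.

\emph{Step 2.} The difference $t_{H,o}-t_{H^\circ,o}$ is the sum of $H(\phi)$ over the maps that separate some pair of equivalent vertices. Its square is a sum over maps defined on two copies of $H$ joined at the root. Grouping these maps by their fibres gives finitely many injective sums over quotient diagrams. Each quotient has two distinct equivalent vertices, so it is not a cactus. By Step 1, $\E|t_{H,o}-t_{H^\circ,o}|^2\to0$.

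\emph{Step 3.} It remains to treat a cactus. For a random matrix $M$ let $|M|^2\coloneqq\E\frac1N\tr M^TM$. For a polynomial $a$ in elements of $\cB$ and $\mathbb F_L$, let $a_N$ be the matrix obtained by substituting $W_{\ell,0}$ for $\sw_\ell$ and $\diag(g(\theta^i_0))_i$ for $g\in\cB$. We claim that
\begin{equation}\label{diag}
|\diag(a_N)-\Pi(a)_N|\to0 .
\end{equation}
By linearity we may take $a$ as in \eqref{reduced}, so that $\Pi(a)=0$. Let $S$ be an independent diagonal matrix of independent random signs. Then
\[
|\diag(a_N)|^2=\E\tfrac1N\tr\bigl(Sa_NSa_N^T\bigr)
=\E\tfrac1N\tr\bigl((Sg_0^2)\,h_1g_1\cdots h_s\,(Sg_s^2)\,h_s^{-1}\cdots g_1h_1^{-1}\bigr),
\]
where each factor stands for the corresponding matrix. Almost surely the diagonal factors satisfy the hypotheses of (F3). Dominated convergence gives \eqref{diag}.

All the factors in \eqref{val} are contractions, and $\diag$ does not increase $|\cdot|$. By \eqref{diag} and induction on the number of edges, the matrix version of $\val(H,o)$ differs from $\val(H,o)_N$ by a diagonal matrix $M$ with $|M|\to0$. By exchangeability, $|M|^2=\E M_{11}^2$, which is the required $L^2$ error.
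\end{proof}

For bounded graph polynomials this convergence has a rate that is polynomial in the degree. The argument is the polynomial method of \cite{CGTV,CGV}.

\begin{prop}\label{prop:rate}
Let $f$ be a graph polynomial of degree at most $k\in\mathbb N$, with $|f|\le1$ on every $G_N$. Then
\[
\E\bigl|f(\Xi_0)-f^\circ(\xi_0)(\theta^1_0)\bigr|^2\le\frac{Ck^8}{N}.
\]
\end{prop}

\begin{proof}
Fix the value of $\theta^1_0$ and let $r(N)\coloneqq\E[f(\Xi_0)\mid\theta^1_0]$. In each monomial, group the terms according to which indices coincide and which equal $1$. The number of terms in a group is a polynomial in $N$, and the expectation of the marks does not depend on $N$. There are at most $k$ normalizing factors $1/N$. By (F2), for $N>k$, the function $r(N)$ is a polynomial in $N$ divided by $\prod_{a=-k}^k(N-a)^{2k}$.

This denominator has degree $D\coloneqq2k(2k+1)$. Since $|r|\le1$, the numerator has degree at most $D$. Hence
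\[
r(N)=\frac{p(1/N)}{g(1/N)},\qquad g(s)\coloneqq\prod_{a=1}^k(1-a^2s^2)^{2k},\qquad\deg p\le D .
\]
Let $M\coloneqq4D^2$ and $I\coloneqq[0,1/M]$. On $I$ we have $0\le1-2k^4s^2\le g(s)\le1$, so $|p(1/N)|\le1$ for $N\ge M$. Each point of $I$ is within $M^{-2}$ of one of these points $1/N$. Markov's inequality gives $\sup_I|p'|\le\frac12M^2\sup_I|p|$. Therefore $\sup_I|p|\le1+\frac12\sup_I|p|$, and so $\sup_I|p'|\le M^2$. For $N\ge M$ we obtain
\[
|r(N)-p(0)|\le\frac{2k^4}{N^2}+\frac{M^2}{N}\le\frac{Ck^8}{N}.
\]
For $N<M$ the bound $Ck^8/N$ is trivial, since $|r(N)|\le1$ and $|p(0)|\le1$.

By Lemma~\ref{lem:init}, $p(0)$ equals $\bar f\coloneqq f^\circ(\xi_0)(\theta^1_0)$ for $\mu_0$-almost every $\theta^1_0$. The same argument applies to $f^2$, with limit $\bar f^2$. The identity $(f-\bar f)^2=(f^2-\bar f^2)-2\bar f(f-\bar f)$ concludes the proof.
\end{proof}

\begin{thm}\label{thm:general}
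Assume A\,\ref{A1}, fix $T>0$, and let
\[
\varepsilon_k(N,T)\coloneqq C\,k^4\,e^{10\pi kvT}\,N^{-1/2}.
\]
\begin{itemize}
\item[(I)] Equation \eqref{limit} has a unique global solution $\xi_t=(\vartheta_t,w_t)$, which is analytic in $t$.
\item[(II)] Let $k\ge\Delta$ be an integer, and let $f$ be a graph polynomial of degree at most $k$ with $|f|\le1$ on every $G_N$. Then
\[
\E\sup_{0\le t\le T}\bigl|f(\Xi_t)-f^\circ(\xi_t)(\theta^1_0)\bigr|^2\le\varepsilon_k(N,T)^2 .
\]
This applies to $f=F(\cdot,x)$ for every $x\in\mathcal X$, and to the normalized trace of every word in the weight matrices.
\item[(III)] Propagation of chaos holds. The processes $\bar\theta^i_t\coloneqq\vartheta_t(\theta^i_0)$ are independent and identically distributed, and
\[
\E\sup_{0\le t\le T}\|\theta^i_t-\bar\theta^i_t\|_1^2\le9d^2\,\varepsilon_\Delta(N,T)^2 .
\]
\end{itemize}
\end{thm}

\begin{proof}
(I) By \eqref{val} and \eqref{freegrad}, the right-hand side of \eqref{limit} is a real-analytic vector field on the Banach space $\cB^d\times\cM^L$, Lipschitz on bounded sets. It therefore has a unique local solution, which is analytic. The $w_{\ell,t}$ remain unitary because the $\nabla_\ell F_j^\circ$ are skew-adjoint. The vector field is bounded on the set of configurations, so the solution is global.

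(II) By Lemma~\ref{lem:glue}, $\cV^jf$ is a graph polynomial of degree at most $(2j+1)k$, and
\begin{equation}\label{commute}
\frac{\de^j}{\de t^j}f(\Xi_t)=(\cV^jf)(\Xi_t),\qquad\frac{\de^j}{\de t^j}f^\circ(\xi_t)=(\cV^jf)^\circ(\xi_t).
\end{equation}
At each point, $\cV$ is a derivative in a direction of norm at most $v$. Iterating \eqref{bernstein} gives
\[
\sup_{G_N}|\cV^jf|\le\prod_{i=0}^{j-1}(2i+1)kv\le j!\,(2kv)^j .
\]
Thus, for every $N$ and every initial point, $t\mapsto f(\Xi_t)$ extends holomorphically to the strip $|\mathrm{Im}\,t|<1/(4kv)$, where it is bounded by $2$. The map $z(t)\coloneqq\tanh(\pi kvt)$ sends this strip conformally onto the unit disc. By Cauchy's estimates,
\begin{equation}\label{series}
f(\Xi_t)=\sum_{j\ge0}a_j(\Xi_0)\,z(t)^j,\qquad|a_j|\le2\quad\text{on }G_N .
\end{equation}
By the chain rule, $a_j$ is a linear combination of $f,\cV f,\dots,\cV^jf$ with coefficients independent of $N$. It is therefore a graph polynomial of degree at most $(2j+1)k$.

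Lemma~\ref{lem:init} gives $|a_j^\circ(\xi_0)|\le2$ almost everywhere. So $\sum_ja_j^\circ(\xi_0)z(t)^j$ is an analytic function from $\R$ to $\cB$. By \eqref{commute}, it has the same Taylor series at $t=0$ as the analytic function $f^\circ(\xi_t)$, and hence the two coincide. Subtract this expansion from \eqref{series} and apply Proposition~\ref{prop:rate} to each $a_j/2$. Minkowski's inequality gives
\[
\Bigl(\E\sup_{0\le t\le T}\bigl|f(\Xi_t)-f^\circ(\xi_t)(\theta^1_0)\bigr|^2\Bigr)^{1/2}
\le\frac{Ck^4}{\sqrt N}\sum_{j\ge0}(2j+1)^4z(T)^j\le\frac{Ck^4}{\sqrt N\,(1-z(T))^5}.
\]
The claim follows from $1-z(T)\ge e^{-2\pi kvT}$.

(III) Apply (II) to $\cos\theta^1_r$ and $\sin\theta^1_r$, which are rooted diagrams with one vertex. Arc length is at most $\pi/2$ times chord length, and summing over $r$ gives the bound for $i=1$. The other experts follow by exchangeability.
\end{proof}

\section{Experts coupled by dense quantum circuits}\label{sec:quantum}

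Consider $N$ blocks of $m$ qubits, one for each expert. The Jordan--Wigner transformation, taken block by block, gives anticommuting Hermitian involutions $\gamma_{i,a}$, with $1\le i\le N$ and $1\le a\le2m$. They are called Majorana operators. An operator on a block is \emph{even} if it commutes with the parity $\mathsf Z^{\otimes m}$ of the block. The even operators on block $i$ are exactly the even polynomials in the $\gamma_{i,a}$, and they commute with the Majorana operators of the other blocks.

\emph{Local layers.} Let $U_0(\theta,x),\dots,U_L(\theta,x)$ be circuits on $m$ qubits. Each is a product of arbitrary even unitaries depending on $x$ and of rotations $e^{-i\theta_r\mathcal G_r/2}$, where $\mathcal G_r$ is an even Hermitian involution. Each of the $d$ angles occurs exactly once in the whole list.

\emph{Dense layers.} Fix an even number $q$ with $2\le q\le2m$. The first $q/2$ qubits of each expert are its \emph{ports}. For a real antisymmetric matrix $Y$ and $W=e^Y$, let
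\[
Q(Y)\coloneqq\frac14\sum_{a=1}^q\sum_{i,j=1}^NY_{ij}\gamma_{i,a}\gamma_{j,a},\qquad\Lambda(W)\coloneqq e^{Q(Y)} .
\]
The unitary $\Lambda(W)$ is a nearest-neighbour matchgate circuit of polynomial size \cite{JM}. Up to an irrelevant phase, it is determined by
\begin{equation}\label{dense}
\Lambda(W)^\dagger\gamma_{i,a}\Lambda(W)=\sum_{j=1}^NW_{ij}\gamma_{j,a}\quad(a\le q),\qquad\Lambda(W)^\dagger\gamma_{i,a}\Lambda(W)=\gamma_{i,a}\quad(a>q).
\end{equation}

\emph{The network.} Let $\cO$ be an even observable on $m$ qubits with $\|\cO\|\le1$, and let $\cO_i$ be its copy on expert $i$. With $\mathbf U_\ell\coloneqq\bigotimes_iU_\ell(\theta^i,x)$, we set
\begin{equation}\label{network}
\cU\coloneqq\mathbf U_L\Lambda(W_L)\mathbf U_{L-1}\cdots\Lambda(W_1)\mathbf U_0,\qquad
F(\Xi,x)\coloneqq\frac1N\sum_{i=1}^N\langle0^{Nm}|\,\cU^\dagger\cO_i\,\cU\,|0^{Nm}\rangle .
\end{equation}

The case $L=0$ contains the mixtures of \cite{MPD} whose generators are involutions. Indeed, any expert becomes even with one more qubit: split each operator into even and odd parts and replace it by $B_{\rm even}\otimes1+B_{\rm odd}\otimes\mathsf X$. This preserves products, adjoints and expectations in the all-zero state.

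From now on,
\[
\kappa\coloneqq(q+1)^L .
\]
Call an operator \emph{$k$-local} if it is a linear combination of Majorana monomials, each involving at most $k$ experts. Such an operator may act on the whole system.

\begin{lem}\label{lem:local}
Let $B$ be $k$-local. Its conjugate by a local layer is $k$-local, and its conjugate by a dense layer is $(q+1)k$-local. If $h=\sum_ih_i$, where $h_i$ is an even observable of expert $i$ with $\|h_i\|\le1$, then $[h,B]$ is $k$-local and
\[
\|[h,B]\|\le2k\,\|B\| .
\]
\end{lem}

\begin{proof}
An even operator of an expert commutes with every monomial that does not involve that expert. This gives the locality claims for local layers and for $[h,B]$. A monomial on $k$ experts has at most $qk$ port factors, so \eqref{dense} gives the claim for dense layers.

On a monomial, conjugation by $e^{ish}$ acts through at most $k$ of the terms $h_i$. Hence the matrix elements of $e^{ish}Be^{-ish}$ between unit vectors have frequencies in $[-2k,2k]$. They are bounded by $\|B\|$, and (F1) gives the estimate.
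\end{proof}

\begin{lem}\label{lem:A1}
The model function \eqref{network} satisfies A\,\ref{A1} with
\[
\Delta=(d+1)\kappa,\qquad\alpha=q\kappa .
\]
The expectation value of $\cO_1$ is also a graph polynomial of degree at most $\Delta$.
\end{lem}

\begin{proof}
Evolve $\cO_1$ through the circuit in the Heisenberg picture. We claim that, after $j$ dense layers have been crossed, the result is a linear combination, with coefficients independent of $N$, of sums
\begin{equation}\label{heis}
\sum_{\phi\text{ injective},\ \phi(o)=1}H(\phi)\prod_\nu(M_\nu)_{\phi(\nu)} .
\end{equation}
Here $H$ is a connected marked graph with ordered vertices, and $(M_\nu)_i$ is a fixed Majorana monomial $M_\nu$ placed on expert $i$. Moreover, the length of $M_\nu$ has the same parity as the degree of $\nu$, and at most $(q+1)^j$ of the $M_\nu$ differ from the identity.

Initially $H$ has one vertex, and the claim holds because $\cO$ is even. A local layer containing $d_\ell$ angles replaces each nontrivial $M_\nu$ by a combination of monomials of the same parity. It adds at most $d_\ell$ marks at $\nu$, because conjugation by a rotation is affine in $(\cos\theta_r,\sin\theta_r)$. By \eqref{dense}, a dense layer removes each port factor from its vertex and places it at the end of a new edge. This adds at most $q(q+1)^j$ edges. We then split the sum according to the coincidences among the indices, merge the corresponding vertices, and simplify with the anticommutation relations. Each of these operations respects the parity rule, which proves the claim.

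Each block of $|0^{Nm}\rangle$ has definite parity. The expectation of the product in \eqref{heis} therefore vanishes unless all the $M_\nu$ are even, in which case it equals $\prod_\nu\langle0^m|M_\nu|0^m\rangle$. So only graphs with even degrees remain. Their size is at most
\[
\kappa d+\sum_{j<L}q(q+1)^j\le(d+1)\kappa .
\]
By inclusion--exclusion, an injective sum is a linear combination of unrestricted sums over quotient diagrams. Taking real parts, we have written $\langle\cO_1\rangle$ as a linear combination of symbols $t_{H,o}$. The same expansion holds for each $\cO_i$ with $\phi(o)=i$, and averaging over $i$ gives the expansion of $F$. Clearly $|F|\le1$.

For the gradient, let $\psi\coloneqq\cU|0^{Nm}\rangle$ and $h\coloneqq\sum_i\cO_i$. The derivative of $NF$ with respect to one gate is $\langle\psi|[h,B]|\psi\rangle$, where $B$ is the generator of the variation, conjugated by the later gates. For an angle, $B$ is $\kappa$-local and has norm $1/2$. Lemma~\ref{lem:local} gives $|N\partial_{\theta^i_r}F|\le\kappa$.

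For a variation $Y$ of $W_\ell$, the operator $B$ is $2\kappa$-local and has norm $\|Q(Y)\|$. Bringing $Y$ to its $2\times2$ block normal form shows that $\|Q(Y)\|\le\frac q4\tr|Y|$. Lemma~\ref{lem:local} gives
\[
\bigl|\tr(Y^TN\nabla_\ell F)\bigr|\le q\kappa\tr|Y| .
\]
Choosing $Y=\frac12(ab^T-ba^T)$ for unit vectors $a,b\in\R^N$, we obtain $\|N\nabla_\ell F\|\le q\kappa$.
\end{proof}

\begin{thm}[mean-field limit of fully connected quantum neural networks]\label{thm:quantum}
Let the network \eqref{network} be trained by \eqref{flow}, with any $\lambda\in[0,1]$. Then all the conclusions of Theorem~\ref{thm:general} hold with $\Delta=(d+1)\kappa$ and $v=n(A+1)q\kappa$. In particular, for every input $x$ and every $m$,
\[
\Bigl(\E\sup_{0\le t\le T}\bigl|F(\Xi_t,x)-F^\circ(\xi_t,x)\bigr|^2\Bigr)^{1/2}
\le\frac{C(d+1)^4\kappa^4}{\sqrt N}\exp\bigl(10\pi\,n(A+1)\,q(d+1)\kappa^2\,T\bigr).
\]
For fixed $q$, $A$ and $T$, this bound tends to zero whenever $nd(q+1)^{2L}=o(\log N)$.
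\end{thm}

\begin{proof}
Combine Lemma~\ref{lem:A1} with Theorem~\ref{thm:general}.
\end{proof}

The next example shows that training the weights has an effect of order one in the limit.

\begin{exa}\label{example}
Take $m=q=2$, $L=d=1$, $U_0=e^{-i\theta\,\mathsf X\otimes\mathsf X/2}$, $U_1=1$ and $\cO=\mathsf Z\otimes\mathsf Z$. From \eqref{dense},
\[
F=\frac1N\sum_{i,j}W_{ij}^2\cos\theta^i\cos\theta^j+\frac1N\sum_iW_{ii}^2\sin^2\theta^i .
\]
With $g\coloneqq\cos\vartheta$, this gives
\[
F^\circ=\tau(gwgw^*)+\tau\bigl(\Pi(w)^2(1-g^2)\bigr).
\]
Let $\mu_0$ be uniform, and take one training example with label $y\ne0$. Freeness gives, at $\xi_0$,
\[
F^\circ=0,\qquad\nabla_\vartheta F^\circ=0,\qquad\nabla_1F^\circ=[g,wgw^*],\qquad\tau\bigl(|\nabla_1F^\circ|^2\bigr)=2\tau(g^2)^2=\tfrac12 .
\]
For $\lambda=0$ the limit flow is stationary, while for $\lambda>0$ the output starts to move with velocity $\lambda y/2$. By Lemmas~\ref{lem:glue} and~\ref{lem:init}, $\frac1N\tr|N\nabla_1F|^2\to\frac12$ in probability at initialization. Since $\|N\nabla_1F\|\le6$, the rank of this gradient is proportional to $N$.
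\end{exa}

\section{Untrained dense layers and the depth threshold}\label{sec:frozen}

When the weights keep their initial values, the limit is described by a recursion on a single expert. Let $\rho$ be an even state of one expert, and consider the antisymmetric matrix with entries $R_{ab}=\tr(\rho\gamma_a\gamma_b)$ for distinct $a,b\le q$. The \emph{Gaussian state} $\sigma(R)$ of the ports is the state with $\tr(\sigma(R)\gamma_I)=\Pf(R_I)$ for $I\subset\{1,\dots,q\}$ of even cardinality, and with vanishing odd moments \cite{Br}. Here $\gamma_I$ is the ordered product of the $\gamma_a$ with $a\in I$, and $R_I$ is the corresponding submatrix.

For a probability measure $\mu$ on $\T^d$ and a fixed input $x$, define
\begin{equation}\label{recursion}
\begin{aligned}
\rho_0(\theta)&\coloneqq U_0(\theta,x)|0^m\rangle\langle0^m|U_0(\theta,x)^\dagger,\qquad
R^\ell_{ab}\coloneqq\int\tr\bigl(\rho_\ell(\theta)\gamma_a\gamma_b\bigr)\,\de\mu(\theta),\\
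\rho_{\ell+1}(\theta)&\coloneqq U_{\ell+1}(\theta,x)\bigl(\sigma(R^\ell)\otimes\tr_{\rm ports}\rho_\ell(\theta)\bigr)U_{\ell+1}(\theta,x)^\dagger,\\
\cF(\mu,x)&\coloneqq\int\tr\bigl(\cO\rho_L(\theta)\bigr)\,\de\mu(\theta).
\end{aligned}
\end{equation}
Each dense layer thus replaces the ports by the Gaussian state with the average covariance of the population, as in the fermionic central limit theorem \cite{Hu}. The point of the next theorem is the supremum: the angles may depend on the weights in any way.

\begin{thm}\label{thm:uniform}
There is a constant $C_q$, depending only on $q$, with the following property. Let $L,d\ge1$, $N\ge3$ and $x\in\mathcal X$. With probability at least $1-e^{-N}$ over independent Haar matrices $W_1,\dots,W_L$,
\[
\sup_{\Theta\in(\T^d)^N}\bigl|F(\Theta,W,x)-\cF(\mu_\Theta,x)\bigr|\le C_q^L\sqrt{\frac{d\log(2d)}N}.
\]
\end{thm}

\begin{proof}
The value of $C_q$ may change from line to line. In the first two steps $\Theta$ is fixed and $\mu=\mu_\Theta$. Let $\psi_\ell$ be the state after $\mathbf U_\ell$. Let $\bar\rho^{\,i}_\ell$ be its marginal on expert $i$, averaged over the weights, and set
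\[
e_\ell\coloneqq\max_i\tr\bigl|\bar\rho^{\,i}_\ell-\rho_\ell(\theta^i)\bigr|,\qquad
\widehat R_{ab}\coloneqq\frac1N\sum_{j=1}^N\gamma_{j,a}\gamma_{j,b}\quad(a\ne b).
\]
Then $e_0=0$ and $\|\widehat R_{ab}\|\le1$.

\emph{Step 1: fluctuations of $\widehat R_{ab}$.} We use a locality argument in the spirit of \cite{AnM}. Let $P$ be the operator $\sum_j(1-|0^m\rangle\langle0^m|_j)$, conjugated by the circuit that prepares $\psi_\ell$. It is $\kappa$-local and satisfies
\[
\|P\|\le N,\qquad P\psi_\ell=0,\qquad P\ge1-|\psi_\ell\rangle\langle\psi_\ell| .
\]
The variance in $\psi_\ell$ of the observable $h\coloneqq iN\widehat R_{ab}$ is therefore at most
\[
\langle\psi_\ell|hPh|\psi_\ell\rangle=-\tfrac12\langle\psi_\ell|[h,[h,P]]|\psi_\ell\rangle\le2\kappa^2N,
\]
where we applied Lemma~\ref{lem:local} twice.

The mean $\langle\psi_\ell|h|\psi_\ell\rangle/N$ is the output of a network of the form \eqref{network}. By Lemma~\ref{lem:A1}, its gradient in the weights has Euclidean norm at most
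\begin{equation}\label{lip}
q\kappa\sqrt{L/N}.
\end{equation}
By (F4), its variance over the weights is at most $Cq^2\kappa^2L/N^2$. Finally, $\E\langle\psi_\ell|\widehat R_{ab}|\psi_\ell\rangle$ differs from $R^\ell_{ab}$ by at most $e_\ell$. Altogether,
\begin{equation}\label{fluct}
\bigl(\E\|(\widehat R_{ab}-R^\ell_{ab})\psi_\ell\|^2\bigr)^{1/2}\le e_\ell+C_q\kappa\sqrt{L/N}.
\end{equation}

\emph{Step 2: one dense layer.} Write an even operator $B$ of expert $i$, with $\|B\|\le1$, as $\sum_I\gamma_{i,I}B_I$, where $I\subset\{1,\dots,q\}$ and $B_I$ contains no port factor. For even $|I|$ we have $B_I=2^{-q/2}\tr_{\rm ports}(\gamma_{i,I}^\dagger B)$, so $\|B_I\|\le1$.

Row $i$ of $W_{\ell+1}$ is uniform on the sphere and independent of $\psi_\ell$. Its odd moments vanish. A moment of order $2s$ equals the number of pairings compatible with the indices, divided by $N(N+2)\cdots(N+2s-2)$. Majorana operators with different second indices anticommute. Hence \eqref{dense} gives
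\[
\E_{W_{\ell+1}}\bigl[\Lambda(W_{\ell+1})^\dagger B\,\Lambda(W_{\ell+1})\bigr]=\sum_{|I|\text{ even}}c_I\,B_I\Pf(\widehat R_I),\qquad
c_I\coloneqq\prod_{j<|I|/2}\frac N{N+2j}.
\]
We have $|c_I-1|\le q^2/N$. Take the expectation in $\psi_\ell$ and over the earlier weights. In each term of each Pfaffian, replace the factors $\widehat R_{ab}$ by $R^\ell_{ab}$ one at a time, starting from the right. All the other factors are contractions, so each replacement costs at most \eqref{fluct}. Replacing $\tr(\bar\rho^{\,i}_\ell B_I)$ by $\tr(\rho_\ell(\theta^i)B_I)$ costs at most $e_\ell$. We arrive at
\[
\sum_{|I|\text{ even}}\Pf(R^\ell_I)\tr\bigl(\rho_\ell(\theta^i)B_I\bigr)=\tr\bigl[\bigl(\sigma(R^\ell)\otimes\tr_{\rm ports}\rho_\ell(\theta^i)\bigr)B\bigr].
\]
The states being compared are even, so even operators $B$ determine their trace distance. The next local layer preserves this distance. Thus $e_{\ell+1}\le C_q(e_\ell+\kappa\sqrt{L/N})$, and by iteration
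\begin{equation}\label{mean}
\bigl|\E F(\Theta,W,x)-\cF(\mu_\Theta,x)\bigr|\le e_L\le C_q^L/\sqrt N .
\end{equation}

\emph{Step 3: uniformity in $\Theta$.} For fixed weights, $F-\E F$ is a polynomial of degree at most $\Delta$ in the coordinates of $\Theta$. Take a grid of at most $(7\Delta)^{Nd}$ points that approximates every angle within $1/(2\Delta)$. By \eqref{bernstein}, the supremum of $|F-\E F|$ is at most twice its maximum on the grid. By \eqref{lip} and (F4), this maximum exceeds $s$ with probability at most
\[
2(7\Delta)^{Nd}\exp\Bigl(-\frac{cN^2s^2}{q^2\kappa^2L}\Bigr).
\]
This is at most $e^{-N}$ for $s=Cq\kappa\sqrt{Ld\log(7\Delta)/N}$. Together with \eqref{mean} and $\Delta=(d+1)(q+1)^L$, this proves the theorem.
\end{proof}

For fixed $d$, the error vanishes when $L\le c_q\log N$ for a suitable $c_q>0$. In this range the output is approximated by the recursion \eqref{recursion} on matrices of size $2^m$, whichever algorithm is used to train the angles and however long it runs.

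By construction, $\cF(\mu,x)=\Phi(\int g_1\,\de\mu,\dots,\int g_s\,\de\mu)$ for a polynomial $\Phi$ and trigonometric polynomials $g_1,\dots,g_s$. We write $\frac{\delta\cF}{\delta\mu}\coloneqq\sum_a(\partial_a\Phi)\,g_a$.

\begin{cor}\label{cor:pde}
For $\lambda=0$, the limit output in Theorem~\ref{thm:quantum} is $\cF(\mu_t,x)$, where $\mu_t$ is the law of $\bar\theta^i_t$. This law is a weak solution of
\[
\frac{\de\mu_t}{\de t}=-\nabla_\theta\cdot\bigl(b(\theta,\mu_t)\mu_t\bigr),\qquad
b(\theta,\mu)\coloneqq\sum_{j=1}^n\bigl(y_j-\cF(\mu,x_j)\bigr)\,\nabla_\theta\frac{\delta\cF}{\delta\mu}(\mu,x_j)(\theta).
\]
\end{cor}

\begin{proof}
Let $\vartheta\in\cB^d$ have law $\mu$ under $\mu_0$, and evaluate the network at the angles $\vartheta(\theta^i_0)$. The output converges to $F^\circ(\vartheta,\sw,x)$ by Lemma~\ref{lem:init}. It converges to $\cF(\mu,x)$ by Theorem~\ref{thm:uniform} and the law of large numbers. The two limits therefore agree for every $\vartheta$. Differentiating in $\vartheta$ turns \eqref{limit} into $\frac{\de}{\de t}\vartheta_t=b(\vartheta_t,\mu_t)$, and the continuity equation follows.
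\end{proof}

For $L=0$ the functional $\cF$ is linear, and this is the equation of \cite{MPD}. For $L\ge1$ it is in general nonlinear, and this nonlinearity limits the depth. The proof of the next theorem uses the familiar fact that a nonlinear evolution can separate nearby quantum states, which a unitary cannot do \cite{AL}.

\begin{thm}\label{thm:sharp}
For every $L$ there is a network with $q=6$, $d=1$ and $m=4L+4$ such that, whenever $L\ge4\log(3N)$,
\[
\sup_\Theta\bigl|F(\Theta,W)-\cF(\mu_\Theta)\bigr|\ge\frac14\qquad\text{for all }W\in SO(N)^L .
\]
\end{thm}

\begin{proof}
The gates will not depend on $x$. Let $U_0=e^{-i\theta\,\mathsf X^{\otimes4}/2}$ act on the three ports and on a fourth qubit. For $\ell\ge1$, let $U_\ell$ act on the ports and on four unused qubits by
\[
|b_1b_2b_3\rangle|0000\rangle\longmapsto|bbb\rangle|b_1b_2b_3b\rangle,\qquad b\coloneqq\text{the majority of }b_1,b_2,b_3 .
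\]
This map is injective and preserves parity, so it extends to an even unitary. Let $\cO$ be $\mathsf Z$ on the first port.

At every stage of \eqref{recursion}, the average state of the ports is diagonal in the computational basis, and $\mathsf Z$ has the same mean $z$ on each port. The corresponding Gaussian state is $(\frac{1+z\mathsf Z}2)^{\otimes3}$. The next local layer changes the mean to that of the majority of three independent signs, namely $\varphi(z)\coloneqq(3z-z^3)/2$. Hence
\[
\cF(\mu)=\varphi^{\circ L}\Bigl(\int\cos\theta\,\de\mu\Bigr).
\]

Let $\Theta^\pm$ have $\theta^1=\frac\pi2\mp\frac14$ and all other angles equal to $\frac\pi2$. The initial means are $\pm\sin(1/4)/N$, of modulus larger than $1/(5N)$. The map $\varphi$ is odd, preserves $[0,1]$ and $[\frac12,1]$, and satisfies $\varphi(z)\ge\frac{11}8z$ on $[0,\frac12]$. Since $(11/8)^L\ge3N$, we obtain
\[
\cF(\mu_{\Theta^+})-\cF(\mu_{\Theta^-})\ge1 .
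\]
In the finite network, $\theta^1$ enters one rotation and the averaged observable has norm at most $1$. Thus $|\partial_{\theta^1}F|\le1$, and $|F(\Theta^+,W)-F(\Theta^-,W)|\le\frac12$. The error is therefore at least $\frac14$ at one of the two points.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have proved a mean-field limit for quantum neural networks whose experts are entangled by trainable dense layers. The angles of different experts become independent, as they do in a mixture. The weight matrices converge in distribution to unitary operators in a free product, and angles and weights together follow the gradient flow \eqref{limit}, with error of order $N^{-1/2}$. With untrained dense layers, the network is described by the single-expert recursion \eqref{recursion} for all values of the angles, up to a depth whose order $\log N$ cannot be improved.

The following questions are left open.
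\begin{itemize}
\item Theorem~\ref{thm:quantum} concerns bounded time intervals. We have not determined when the flow \eqref{limit} reaches a global minimum of the loss.
\item With trained weights and fixed training time, our estimate reaches depth of order $\log\log N$. We do not know the largest depth at which the conclusion holds.
\item Our proof uses that a dense layer acts linearly on the Majorana operators. Dense Ising couplings do not preserve bounded degree, so they require a different argument.
\end{itemize}

\end{document}
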